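\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{fullpage}
\usepackage{enumitem}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}

\title{Submodular $p$-Matchoid Maximization in Random Order:\\ the Streaming Ratio with Polynomial Memory is $\Theta(1/p)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximization of a monotone submodular function subject to a $p$-matchoid constraint of rank $k$, when the elements are streamed in uniformly random order. Shadravan obtained a ratio close to $1/(p+1)$ while storing $O(k)$ elements. Polynomial time algorithms cannot do much better unless $P=NP$. For algorithms with unbounded computation, however, the published impossibility results only exclude ratios above $1-1/e$.

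We show that memory alone forces a loss linear in $p$. There is an absolute constant $C$ such that, for every large $p$ and infinitely many $k$, a ratio of $C/p$ requires $k^{\Omega(\log k/\log p)}$ bits. Hence the best ratio with polynomial memory is $\Theta(1/p)$. A ratio of $C\log p/p$ requires $2^{k/\mathrm{poly}(p)}$ bits. Both bounds also apply to the product of the memory and the number of passes over the same random order. They hold for an objective known in advance and an intersection of $p$ partition matroids, over which every additive objective can be maximized exactly by storing $k^p$ elements.

We also prove a weaker bound for algorithms that remember the entire past. For every large $p$ and infinitely many $k$, a shortlist of size $2^{k/p}$ gives a ratio of only $O(p^{-1/22})$, even with preemption.
\end{abstract}

\section{Introduction}

Summarizing a news feed, choosing frames from a video and assembling a list of recommendations are all modeled as submodular maximization. The input is often too large to store, and the output has to respect several overlapping quotas. If each quota is a matroid and each item takes part in at most $p$ of them, the constraint is called a \textit{$p$-matchoid}. Its rank $k$ is the size of a largest feasible set.

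For a monotone objective and an adversarial order, one pass with $O(k)$ stored elements achieves the ratio $1/(4p)$. This is due to Chakrabarti and Kale~\cite{CK} for intersections of matroids and to Chekuri, Gupta and Quanrud~\cite{CGQ} for matchoids. Shadravan~\cite{Sha} studied the problem in random order and obtained $\frac{1}{p+1}(1-e^{-(p+1)}-\epsilon-O(1/k))$, again with $O(k)$ stored elements. Buchbinder, Feldman, Liu and Sarkar~\cite{BFLS} reached $\frac1{p+1}-\epsilon$ with nearly linear memory, by searching the stored elements exhaustively.

\paragraph{The shortlist model.}
The algorithm of~\cite{Sha} was designed for a relaxed secretary problem of Agrawal, Shadravan and Stein~\cite{ASS}. Each item is either put on a shortlist when it arrives or lost, and the solution is chosen from the shortlist at the end. Here the size of the shortlist is limited, but the memory is not.

\paragraph{Is the factor $p$ necessary?}
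All of the ratios above have order $1/p$. In polynomial time this is explained by the hardness of $p$-dimensional matching~\cite{HSS,LST}. That explanation does not apply once we may search the stored elements exhaustively. Indeed, for intersections of $p$ matroids, storing a number of elements exponential in the rank gives the ratio $1/2-\epsilon$ for every $p$, in any order~\cite{FNSZ}. In a random order, a short prefix is a sample of the whole input and can tell us what to keep. Can it bring the memory needed for a constant ratio down to $O(k)$, or at least to a polynomial in $k$? We show that it cannot.

\subsection{Problem definition}

We are given a universe $U$, a monotone submodular function $f$ on $U$, and maps $h_1,\ldots,h_p:U\to[k]$. A set $S\subseteq U$ is \textit{feasible} if every $h_j$ is injective on $S$. This constraint is an intersection of $p$ partition matroids, and therefore a $p$-matchoid. We call $(U,f,h_1,\ldots,h_p)$ a \textit{$(p,k)$-problem}.

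An input is a set of $n$ elements of $U$, and $\OPT$ is the largest value of a feasible subset of it. A streaming algorithm knows $n$ and the whole $(p,k)$-problem, but not the input. The input is put in uniformly random order, and the algorithm makes $P$ passes over this order, keeping $s$ bits between consecutive elements. Its computation and randomness are unlimited. It has \textit{ratio} $\alpha$ if, on every input, it returns a feasible subset $S$ of the input with $\Ex[f(S)]\ge\alpha\,\OPT$. Since $f$ and the matroids are known, lower bounds in this model apply to every kind of oracle access.

\subsection{Our Results}

Our main result determines the order of the best ratio.

\begin{restatable}{theorem}{thmTight}\label{thm:tight}
There are absolute constants $C,c>0$ such that, for every sufficiently large $p$ and infinitely many $k$, some $(p,k)$-problem has the following property. If $n$ is a multiple of $k^3$ with $k^7\le n\le k^{c\log k/\log p}$, then every random order streaming algorithm with ratio $C/p$ has $Ps=\Omega(n/k^6)$.
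\end{restatable}

Fix $p$, and allow the memory and the number of passes to be arbitrary polynomials in $k$ and $\log n$. By Theorem~\ref{thm:tight} and the algorithms above, the best ratio is $\Theta(1/p)$. In particular, the streaming ratios of~\cite{Sha,BFLS} are optimal up to an absolute constant factor. Gaining a further logarithmic factor takes exponential memory.

\begin{restatable}{theorem}{thmExp}\label{thm:exp}
There is an absolute constant $C$ such that, for every sufficiently large $p$ and infinitely many $k$, some $(p,k)$-problem has the following property. If $n$ is a multiple of $k^3$ with $k^7\le n\le 2^{k/p^C}$, then every random order streaming algorithm with ratio $C\log p/p$ has $Ps=\Omega(n/k^6)$.
\end{restatable}

So an exponential dependence on the rank, as in~\cite{FNSZ}, is necessary for any ratio independent of $p$. The cause is submodularity. If the objective of a $(p,k)$-problem is additive, it suffices to keep the heaviest element for each of the $k^p$ values of $(h_1,\ldots,h_p)$.

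The two theorems cover shortlist algorithms whose total memory is small, such as the streaming implementation in~\cite{Sha}. For algorithms with unlimited memory we obtain a weaker dependence on $p$.

\begin{restatable}{theorem}{thmShort}\label{thm:short}
For every sufficiently large $p$ and infinitely many $k$, there are a $(p,k)$-problem and an input size for which every random order algorithm with a shortlist of size at most $2^{k/p}$ has ratio $O(p^{-1/22})$. This holds even if the algorithm remembers all past arrivals and may drop shortlisted elements to make room for new ones.
\end{restatable}

The constants are large, and we have not optimized them or the exponent $1/22$. We do not know whether the logarithm in Theorem~\ref{thm:exp} can be removed, nor the correct exponent in Theorem~\ref{thm:short}.

\subsection{Related Work}

For adversarial orders, Feldman, Norouzi-Fard, Svensson and Zenklusen~\cite{FNSZ} exclude ratios $\omega(\log p/p)$ for semi-streaming algorithms. They also exclude ratios above $1/p$ when there is only one oracle for the whole intersection. Buchbinder et al.~\cite{BFLS} exclude ratios $\omega(1/p^2)$ for the larger class of $p$-systems, in adversarial order and for algorithms that store elements explicitly. They also show that this last bound fails in random order; see also~\cite{psys}. To our knowledge, the best published unconditional bound for monotone objectives over $p$-matchoids in random order streams is $1-1/e$, inherited from the cardinality constraint~\cite{MV,LRVZ}. For shortlists, the bound $7/8+o(1)$ appears in~\cite{ASS}. Without a shortlist, the optimal ratio over all matroids is $1/e$~\cite{Abdi}.

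Several of our ingredients are known. The matroids in our objective are a variant of those of Balcan and Harvey~\cite{BH}. Expressing local tests as conflicts, and sampling these tests, goes back to the hardness of clique~\cite{FGLSS,AFWZ}. Lines of an affine plane serve as an equality gadget in the reduction of Lee, Svensson and Thiery~\cite{LST}. Multiparty disjointness was applied to coverage in~\cite{MV} and to random order streams in~\cite{CCM}. The input distribution for Theorem~\ref{thm:short} follows the lower bound of Babaioff, Immorlica and Kleinberg~\cite{BIK} for downward-closed systems. Our contribution is to combine a locally testable code with a submodular objective, so that a bounded number of matroids force a valuable solution to contain many elements with the same long label.

\section{Instance description}\label{sec:instance}

The universe is $U=[k]\times[T]$. An element $(i,t)$ has \textit{position} $i$ and \textit{label} $t$. Let $B_t=[k]\times\{t\}$. We want every $B_t$ to be feasible and to have value $k$, and every feasible set with distinct labels to have value $O(k/R)$, where $R$ is a large integer. An algorithm then has to find a repeated label in the stream, which is hard when $T$ is much larger than $k$.

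The constraint cannot achieve this by itself, because it distinguishes at most $k^p$ kinds of elements. We ask less of it. Each element has a \textit{site}, which records its position and a small piece of its label. The constraint only has to ensure that most sites of a large feasible set are explained by a short list of labels.

\begin{definition}[Rigid system]\label{def:rigid}
An \textit{$R$-rigid system} consists of maps $h_1,\ldots,h_p:U\to[k]$, a map $\sigma$ from $U$ to a finite set $V$ of sites, sets $A_1,\ldots,A_T\subseteq V$, and positive integers $\Lambda,\Delta$ with $16R^3\Lambda^2\Delta\le k$, such that:
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item every $B_t$ is feasible, and $\sigma$ maps it injectively into $A_t$;
\item $|A_t\cap A_u|\le\Delta$ whenever $t\ne u$;
\item for every feasible $S$ there is a set $L$ of at most $\Lambda$ labels such that $\sigma(e)\in\bigcup_{t\in L}A_t$ for all but at most $9k/R$ elements $e\in S$.
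\end{enumerate}
\end{definition}

The objective does the rest. It gives little total value to elements whose sites lie in $A_t$, unless their label is $t$. Put
\[
D=R\Delta,\qquad \tau=\big\lceil\sqrt{k/D}\,\big\rceil,\qquad \phi(j)=2D\tau j-D\binom j2 .
\]
For a coloring $\chi:[T]\to[R]$, define the following subsets of $V\times[R]$:
\[
F_t=A_t\times([R]\setminus\{\chi(t)\}),\qquad F(L)=\bigcup_{t\in L}F_t .
\]
For $Y\subseteq V\times[R]$ let
\begin{equation}\label{eq:g}
g_\chi(Y)=\min\Big\{k,\ \min_{L\subseteq[T],\,|L|<\tau}\big(\phi(|L|)+|Y\setminus F(L)|\big)\Big\}.
\end{equation}
The \textit{image} of an element $(i,t)$ is $(\sigma(i,t),\chi(t))$, and $Y_\chi(S)$ is the set of images of the elements of $S$. With $\chi$ uniformly random, the objective is
\begin{equation}\label{eq:f}
f(S)=\Ex_\chi\big[g_\chi(Y_\chi(S))\big].
\end{equation}
Section~\ref{sec:analysis} analyzes $f$, Section~\ref{sec:matchoid} constructs rigid systems, and Section~\ref{sec:streaming} derives the theorems.

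\section{Preliminaries}

We use the following standard tail bounds and three published results.

\begin{lemma}[Chernoff bounds]\label{lem:chernoff}
Let $X$ be a sum of independent Bernoulli variables. If $\Ex[X]\le\mu$, then $\Pr[X\ge2\mu]\le e^{-\mu/3}$, and $\Pr[X\ge a]\le(e\mu/a)^a$ for $a\ge\mu$. If $\Ex[X]\ge\mu$, then $\Pr[X\le\mu/2]\le e^{-\mu/8}$.
\end{lemma}

A \textit{cube} is a three-dimensional affine subspace of $\F_q^d$. A \textit{quadratic} is a polynomial of total degree at most two. The next statement is the degree two case of the cube vs.\ cube theorem, with a weaker threshold.

\begin{lemma}[Bhangale, Dinur and Livni Navon~\cite{BDN}]\label{lem:cube}
There is an absolute constant $\beta>0$ such that the following holds for every sufficiently large prime power $q$ and every $d\ge3$. Let $\mathcal T$ assign to each cube $Q$ a quadratic on $Q$. Choose a uniform point $x\in\F_q^d$ and two independent uniform cubes $Q,Q'$ containing it. If
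\[
\Pr[\mathcal T(Q)(x)=\mathcal T(Q')(x)]\ge\epsilon\ge q^{-1/3},
\]
then some quadratic $t$ on $\F_q^d$ satisfies $t|_Q=\mathcal T(Q)$ for at least a $\beta\epsilon$ fraction of the cubes.
\end{lemma}

\begin{lemma}[Dinur et al.~\cite{DELLM}; Panteleev and Kalachev~\cite{PK}]\label{lem:ltc}
There are constants $\rho,\delta,\kappa>0$ and $w\in\mathbb N$ such that, for infinitely many $N$, there is a code $\mathcal C\subseteq\{0,1\}^N$ of size at least $2^{\rho N}$ and relative distance at least $\delta$ with the following randomized tester. It reads at most $w$ coordinates nonadaptively and always accepts a codeword. It rejects any word with probability at least $\kappa$ times the relative distance of that word from $\mathcal C$.
\end{lemma}

\begin{lemma}[Gronemeier~\cite{Gro}; Jayram~\cite{Jay}]\label{lem:disj}
Suppose that $k$ players hold subsets of $[m]$ which either are pairwise disjoint, or share one common element and are otherwise pairwise disjoint. A public coin blackboard protocol that distinguishes the two cases with error at most $1/3$ uses $\Omega(m/k)$ bits.
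\end{lemma}

Throughout, $R$ is larger than a suitable absolute constant, and $o(1)$ refers to $k\to\infty$ with $R$ fixed.

\section{Analysis of the objective}\label{sec:analysis}

Fix an $R$-rigid system. By (ii) we have $|F_t\cap F_u|\le D$ for $t\ne u$. The definition of $\phi$ gives
\begin{equation}\label{eq:phi}
\phi(j)\ge D\tau j\quad(0\le j\le2\tau),\qquad\text{and so}\qquad \phi(j)\ge k\quad(\tau\le j\le2\tau).
\end{equation}

\begin{lemma}\label{lem:matroid}
Every $g_\chi$ is a matroid rank function. Hence $f$ is monotone and submodular, with $f(\emptyset)=0$ and $f\le k$.
\end{lemma}
\begin{proof}
The function $g=g_\chi$ is monotone and integer valued, and $0\le g(Y)\le|Y|$. It remains to show that
\[
g(Y)+g(Y')\ge g(Y\cup Y')+g(Y\cap Y').
\]
If $g(Y)=k$ or $g(Y')=k$, this follows from monotonicity. Otherwise let $L,L'$ attain the inner minimum in~\eqref{eq:g} for $Y,Y'$, and put $a=|L\setminus L'|$ and $b=|L'\setminus L|$. Counting each element separately,
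\[
|Y\setminus F(L)|+|Y'\setminus F(L')|\ge|(Y\cup Y')\setminus F(L\cup L')|+|(Y\cap Y')\setminus(F(L)\cap F(L'))|.
\]
An element of $F(L)\cap F(L')$ outside $F(L\cap L')$ lies in $F_t\cap F_u$ for some $t\in L\setminus L'$ and $u\in L'\setminus L$. So the last term is at least $|(Y\cap Y')\setminus F(L\cap L')|-Dab$. On the other hand,
\[
\phi(|L|)+\phi(|L'|)=\phi(|L\cup L'|)+\phi(|L\cap L'|)+Dab.
\]
Adding up, $g(Y)+g(Y')$ is at least
\[
\big[\phi(|L\cup L'|)+|(Y\cup Y')\setminus F(L\cup L')|\big]+\big[\phi(|L\cap L'|)+|(Y\cap Y')\setminus F(L\cap L')|\big].
\]
The second bracket is at least $g(Y\cap Y')$. The first is at least $g(Y\cup Y')$, by~\eqref{eq:g} if $|L\cup L'|<\tau$ and by~\eqref{eq:phi} otherwise.

Finally, $S\mapsto g_\chi(Y_\chi(S))$ is the rank function of the matroid in which elements with the same image are parallel. The function $f$ is an average of such functions.
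\end{proof}

\begin{lemma}\label{lem:value}
We have $f(B_t)=k$ for every $t$. If $S$ is feasible and no label occurs more than $\mu$ times in $S$, then
\[
f(S)\le 11k/R+\Lambda\mu .
\]
In particular, $f(S)\le12k/R$ if the labels in $S$ are distinct.
\end{lemma}
\begin{proof}
For every $\chi$, the set $Y=Y_\chi(B_t)$ has size $k$ and lies in $A_t\times\{\chi(t)\}$. It misses $F_t$ and meets every other $F_u$ in at most $\Delta$ elements. By~\eqref{eq:phi}, whenever $|L|<\tau$,
\[
\phi(|L|)+|Y\setminus F(L)|\ge D\tau|L|+k-\Delta|L|\ge k .
\]
Thus $f(B_t)=k$.

Now let $L$ be the list given by (iii) for $S$. Since $k/D\ge16$, we have $2\le\tau\le2\sqrt{k/D}$, and therefore
\[
g_\chi(F_t)\le\phi(1)=2D\tau\le4\sqrt{kR\Delta}\le\frac{k}{R\Lambda}.
\]
Hence $g_\chi(F(L))\le k/R$. It follows that $g_\chi(Y_\chi(S))$ is at most $k/R$ plus the number of elements of $S$ whose image is outside $F(L)$.

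At most $9k/R$ elements of $S$ have a site outside $\bigcup_{t\in L}A_t$, and at most $\Lambda\mu$ have a label in $L$. Any other element $(i,u)$ has its site in $A_t$ for some $t\in L$ with $t\neq u$. Its image lies in $F_t$ unless $\chi(u)=\chi(t)$, which has probability $1/R$. As $|S|\le k$, these elements contribute at most $k/R$ in expectation. The last claim uses $\Lambda\le k/R$.
\end{proof}

\section{$p$-matchoid constraints}\label{sec:matchoid}

We construct three families of rigid systems. Each has more labels, and uses more matroids, than the one before.

\subsection{Forcing a short list of symbols}

We first handle an alphabet of size polynomial in $R$. It is important that the number of maps is linear in $R$ and independent of $b$.

\begin{lemma}\label{lem:list}
Let $R\ge64$ be prime, let $b$ be a multiple of $R$, and let $|\Sigma|\le R^c$ for an integer $c$. There are $(8c+9)R$ maps from $[b]\times\Sigma$ to $[b]$ with two properties. Each map is injective on $[b]\times\{a\}$ for every $a\in\Sigma$. If all the maps are injective on $S$, then all but at most $4b/R$ elements of $S$ have their symbols in a list of at most $R^2$ symbols.
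\end{lemma}
\begin{proof}
We take $8c+9$ independent layers of $R$ maps each. In one layer, choose for every symbol $a$ a uniform bijection $i\mapsto(\gamma_a(i),y_a(i))$ from $[b]$ to $[b/R]\times\F_R$. Call $\gamma_a(i)$ the group of $(i,a)$. For every symbol $a$ and group $\gamma$, choose a uniform slope $m_{a,\gamma}\in\F_R$. All these choices are independent. The maps of the layer are
\[
(i,a)\mapsto\big(\gamma_a(i),\ y_a(i)+z\,m_{a,\gamma_a(i)}\big),\qquad z\in\F_R,
\]
where the range is identified with $[b]$. For fixed $a$ they are bijections. Two elements in the same group with different slopes collide for some $z$.

Call a set \textit{light} if no symbol occurs in it more than $b/R^2$ times. Fix a light set $S$ of size $\nu=4b/R$, and reveal the values of the bijections on its elements one at a time. An element is a \textit{repeat} if an earlier element has the same symbol and group. Conditioned on the past, this has probability at most $(b/R)/(b-b/R^2)\le2/R$. So there are at least $\nu/2$ repeats with probability at most
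\[
2^\nu(2/R)^{\nu/2}\le R^{-\nu/4}.
\]
Otherwise $S$ has more than $\nu/2$ distinct pairs of a symbol and a group, while there are only $\nu/4$ groups. The slopes then agree within every group with probability at most $R^{-\nu/4}$. Hence all maps of a layer are injective on $S$ with probability at most $2R^{-\nu/4}\le R^{-\nu/8}$.

There are at most $(eb|\Sigma|/\nu)^\nu\le R^{(c+1)\nu}$ choices of $S$. By a union bound, we can fix the layers so that no light set of size $\nu$ has all maps injective on it. Now suppose that all maps are injective on some set $S$. Then $|S|\le b$, so at most $R^2$ symbols occur more than $b/R^2$ times. The elements with other symbols form a light set, which must have size less than $\nu$.
\end{proof}

\subsection{Quadratics as labels}

\begin{prop}\label{prop:quad}
For every sufficiently large prime $R$ and infinitely many $k$, there is an $R$-rigid system with $p=O(R)$ and $\log T=\Omega(\log^2k/\log R)$.
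\end{prop}
\begin{proof}
Let $q=R^{32}$ and let $d$ be large. The labels are the quadratics on $\F_q^d$. The positions are the triples $(Q,x,j)$, where $Q$ is a cube, $x\in Q$ and $j\in[R]$. Then $k\le q^{4d+4}$ and $T\ge q^{d^2/2}$, which gives the bound on $T$.

For each cube $Q$, apply Lemma~\ref{lem:list} to the $b=Rq^3$ positions with that cube, using $t|_Q$ as the symbol of an element with label $t$. There are $q^{10}=R^{320}$ symbols. The cubes partition the positions, so these maps combine into $O(R)$ maps from $U$ to $[k]$. Do the same for each point $x$, using the positions with that point and the symbol $t(x)$. Finally, add the map $(i,t)\mapsto i$.

For a position $i$ with cube $Q$, let $\sigma(i,t)=(i,t|_Q)$, and let $A_t=\sigma(B_t)$. Property (i) holds by construction. The point of a uniform position is uniform in $\F_q^d$, and distinct quadratics agree on at most a $2/q$ fraction of the points. So (ii) holds with $\Delta=2k/q$. We take $\Lambda=R^{14}$, so that $16R^3\Lambda^2\Delta=32k/R\le k$.

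To prove (iii), let $S$ be feasible. Its elements have distinct positions. Lemma~\ref{lem:list} gives a list $L_Q$ for each cube and a list $L_x$ for each point, all of size at most $R^2$. After discarding at most $8k/R$ elements, every remaining element $((Q,x,j),t)$ has $t|_Q\in L_Q$ and $t(x)\in L_x$.

We claim that every set $S'$ of at least $k/R$ remaining elements contains at least $k/R^{14}$ elements whose sites lie in a single $A_t$. This suffices: we can remove these elements and repeat, and after at most $R^{14}$ rounds fewer than $k/R$ elements remain.

Call $\psi\in L_Q$ \textit{popular} if at least $b/(2R^3)$ elements of $S'$ have cube $Q$ and a label restricting to $\psi$. The unpopular entries of all lists together account for at most $k/(2R)$ elements of $S'$. The popular ones therefore account for at least $k/(2R)$.

We build a random table $\mathcal T$. For each cube, independently draw a uniform quadratic on it, called its filler. Let $\mathcal T(Q)$ equal each popular $\psi\in L_Q$ with probability $R^{-2}$, and the filler with the remaining probability. Independently, let $a(x)$ be a uniform member of $L_x$, or zero if $L_x$ is empty. Let $\zeta$ be the fraction of positions $(Q,x,j)$ with $\mathcal T(Q)(x)=a(x)$. Then $\Ex[\zeta]\ge1/(2R^5)$. Since $\zeta\le1$, we have $\zeta\ge1/(4R^5)$ with probability at least $1/(4R^5)$.

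Let $N_0\ge q^{d-3}$ be the number of cubes. A fixed label restricts to the filler of each cube independently with probability $q^{-10}$. By Lemma~\ref{lem:chernoff}, it does so for at least $N_0/q$ cubes with probability at most $e^{-N_0/q}$. There are only $q^{O(d^2)}$ labels. For large $d$ we can therefore fix an outcome in which $\zeta\ge1/(4R^5)$ and every label matches less than a $1/q$ fraction of the fillers.

By the Cauchy--Schwarz inequality, two independent cubes through a uniform point $x$ both give it the value $a(x)$ with probability at least $\zeta^2\ge1/(16R^{10})\ge q^{-1/3}$. Lemma~\ref{lem:cube} gives a label $t$ that matches $\mathcal T$ on at least a $\beta/(16R^{10})$ fraction of the cubes. After excluding the fillers, $t|_Q$ is popular for at least a $\beta/(32R^{10})$ fraction of the cubes. So at least $\beta k/(64R^{13})\ge k/R^{14}$ elements of $S'$ have their sites in $A_t$.
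\end{proof}

\subsection{Codewords as labels}

Fix a code $\mathcal C$ of large length $N$ from Lemma~\ref{lem:ltc}. The remaining two systems share a construction with integer parameters $K$, $\ell$ and $k_0$, where $k_0$ is a multiple of $6NR^4$. The labels are the tuples $t=(t_1,\ldots,t_\ell)\in\mathcal C^\ell$. Put
\[
k=k_0/2,\qquad \nu=k_0/R,\qquad M_0=\Big\lfloor\frac{\nu\log_2R}{w+2}\Big\rfloor\ge N .
\]
In both systems $\Lambda=1$ and $\Delta=2k_0/R^4$, so that $16R^3\Lambda^2\Delta=64k/R\le k$.

Let $\pi_v$ be the probability that the tester reads coordinate $v$. Make $\lceil M_0(\pi_v+1/N)\rceil$ \textit{copies} of $v$. The total number $M$ of copies is at most $(w+2)M_0$, and so $2^M\le R^\nu$. A codeword assigns to each copy the bit of its coordinate.

A \textit{trial} examines an assignment $y\in\{0,1\}^M$ in two steps. First it runs the tester, reading an independent uniform copy of each requested coordinate. Then it chooses a uniform coordinate and two independent uniform copies of it, and checks that their bits are equal. The first of these two copies is the \textit{probe} of the trial. The trial accepts if both steps succeed. It reads at most $w+2$ copies, and it reads any given copy with probability at most $2/M_0$.

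\begin{lemma}\label{lem:close}
If a trial rejects $y$ with probability at most $\epsilon$, then there is a codeword $c(y)$ that differs from $y$ at a random probe with probability at most $(1+1/\kappa)\epsilon$.
\end{lemma}
\begin{proof}
Form $y'\in\{0,1\}^N$ by reading an independent uniform copy of each coordinate. By the first step of the trial, the expected relative distance of $y'$ from $\mathcal C$ is at most $\epsilon/\kappa$. By the second step, $y$ and $y'$ differ at a random probe with probability at most $\epsilon$ on average over $y'$. Fix $y'$ for which the sum of these two quantities is at most $(1+1/\kappa)\epsilon$, and let $c(y)$ be a codeword nearest to it.
\end{proof}

Each position will be given a list of $K$ trials, with their random choices fixed. An \textit{event} is a property of such a list. Its probability refers to $K$ independent trials.

\begin{lemma}\label{lem:sample}
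Let $\mathcal E$ consist of at most $2^{M+1}$ events, each of probability at most $R^{-4}$. Let $\mathcal E'$ consist of at most $4^N$ events, each of probability at most $\theta$, where $\theta k_0\ge6N$. For large $N$ there are lists for the $k$ positions, and $p=O(\ell K^2R/\log R)$ maps from $U$ to $[k]$, such that:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item each event of $\mathcal E$ holds at fewer than $\nu=2k/R$ positions;
\item each event of $\mathcal E'$ holds at no more than $2\theta k_0$ positions;
\item every $B_t$ is feasible;
\item every feasible $S$ has distinct positions, and there are $y_1,\ldots,y_\ell\in\{0,1\}^M$ such that, for all $(i,t)\in S$ and $j\in[\ell]$, the assignment $y_j$ agrees with $t_j$ on every copy read at position $i$. In particular, all trials at $i$ accept $y_j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Sample $k_0$ independent lists. Property (a) fails with probability at most
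\[
2^{M+1}\binom{k_0}{\nu}R^{-4\nu}\le2R^\nu(eR)^\nu R^{-4\nu}=o(1).
\]
By Lemma~\ref{lem:chernoff}, property (b) fails with probability at most $4^Ne^{-2N}=o(1)$.

Form a multigraph on the lists. Two lists are joined by one edge for each pair $(z,j)$, where $z$ is a copy read by both and $j\in[\ell]$. The expected degree of a list is at most
\[
d_0=\ell\cdot K(w+2)\cdot k_0\cdot\frac{2K}{M_0}=O(\ell K^2R/\log R).
\]
With probability at least $1/2$, the average degree is at most $2d_0$. Fix an outcome with this property that also satisfies (a) and (b). Keep as positions $k=k_0/2$ lists of degree at most $4d_0$.

Greedily partition the remaining edges into $O(d_0)$ matchings. Each matching defines a map $h$. If $i$ is matched to $i'$ by an edge for $(z,j)$, let $h(i,t)=i$ when $t_j$ gives $z$ the bit $0$, and $h(i,t)=i'$ otherwise. If $i$ is unmatched, let $h(i,t)=i$. Add also the map $(i,t)\mapsto i$.

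For a fixed label each map is a permutation of the positions, which gives (c). Elements at the two ends of an edge for $(z,j)$ collide under its map exactly when the $j$th codewords of their labels disagree on $z$. So the bits that the elements of a feasible set assign to the copies they read are consistent. Extending them arbitrarily gives (d).
\end{proof}

\begin{prop}\label{prop:code}
For every sufficiently large $R$ and infinitely many $k$, there is an $R$-rigid system with $p=O(R\log R)$ and $\log T\ge k/R^{O(1)}$.
\end{prop}
\begin{proof}
Choose a constant $0<\lambda\le\delta/4$ so small that, for every $K$, a Hamming ball of radius $\lambda K$ in $\{0,1\}^K$ has at most $e^{\delta K/16}$ points. Set
\[
\ell=1,\qquad \epsilon=\frac{\lambda}{e^2(1+1/\kappa)},\qquad K=\Big\lceil\max\Big\{\frac4\epsilon,\frac{64}\delta\Big\}\ln R\Big\rceil,\qquad k_0=6NR^4\lceil e^{\delta K/8}\rceil .
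\]
Then $K=O(\log R)$ and $k\le NR^{O(1)}$, which give the bounds on $p$ and $T$.

The family $\mathcal E$ has one event for each $y\in\{0,1\}^M$. If a trial rejects $y$ with probability greater than $\epsilon$, the event is that all $K$ trials accept $y$. Its probability is at most $e^{-\epsilon K}\le R^{-4}$. Otherwise, the event is that $y$ differs from $c(y)$ at more than $\lambda K$ of the probes. By Lemmas~\ref{lem:chernoff} and~\ref{lem:close}, its probability is at most $e^{-\lambda K}\le R^{-4}$.

For each pair of distinct codewords, $\mathcal E'$ has the event that they differ at no more than $2\lambda K$ probes. Its probability is at most $\theta=e^{-\delta K/8}$. Now apply Lemma~\ref{lem:sample}.

The sites are $[k]\times\{0,1\}^K$. Let $\sigma(i,t)$ consist of $i$ and the bits of $t$ at the probes of $i$. Let $A_t$ consist of all sites obtained from some $\sigma(i,t)$ by changing at most $\lambda K$ bits. Property (i) follows from (c). For $t\ne u$, the sets $A_t$ and $A_u$ meet only at positions where the event of the pair holds. By (b),
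\[
|A_t\cap A_u|\le2\theta k_0\,e^{\delta K/16}=2k_0e^{-\delta K/16}\le\Delta .
\]

For (iii), let $S$ be feasible and take $y=y_1$ from (d). If $y$ is rejected with probability greater than $\epsilon$, then $|S|<2k/R$ by (a). Otherwise, again by (a), fewer than $2k/R$ elements of $S$ have a site outside $A_{c(y)}$.
\end{proof}

For shortlists we need at least $R^k$ labels.

\begin{prop}\label{prop:many}
For every sufficiently large $R$ and infinitely many $k$, there is an $R$-rigid system with $p\le R^{22}$, $\Lambda=1$ and $T\ge R^k$.
\end{prop}
\begin{proof}
Set $k_0=6NR^4$ and
\[
\ell=\Big\lceil\frac{3R^4\log_2R}\rho\Big\rceil,\qquad K_1=\Big\lceil\frac{4\ln R}\delta\Big\rceil,\qquad \epsilon=\frac1{(1+1/\kappa)\ell K_1R^4},\qquad K=\Big\lceil\frac{4\ln R}\epsilon\Big\rceil .
\]
Then $T\ge2^{\rho N\ell}\ge R^k$. Also $K=O(R^8\log^3R)$, so Lemma~\ref{lem:sample} uses $O(R^{21}\log^6R)\le R^{22}$ maps. Call the first $K_1$ probes of a list \textit{early}.

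The family $\mathcal E$ has two kinds of events. For each $y$ rejected with probability greater than $\epsilon$, it has the event that all trials accept $y$. For each set $Z$ of copies that contains a random probe with probability at most $1/(K_1R^4)$, it has the event that some early probe lies in $Z$. For each pair of distinct codewords, $\mathcal E'$ has the event that they agree at all early probes. All these events have probability at most $\theta=R^{-4}$. Apply Lemma~\ref{lem:sample}.

Let $\sigma(i,t)$ consist of $i$ and the bits of $t_1,\ldots,t_\ell$ at the early probes of $i$, and let $A_t=\sigma(B_t)$. Property (i) follows from (c). Distinct labels differ in some codeword, so (ii) follows from (b).

For (iii), we may assume $|S|\ge2k/R$. Take $y_1,\ldots,y_\ell$ from (d). By (a), each of them is rejected with probability at most $\epsilon$. Let $t=(c(y_1),\ldots,c(y_\ell))$, and let $Z$ be the set of copies at which some $y_j$ differs from $c(y_j)$. By Lemma~\ref{lem:close}, a random probe lies in $Z$ with probability at most $\ell(1+1/\kappa)\epsilon=1/(K_1R^4)$. By (a), fewer than $2k/R$ positions have an early probe in $Z$. Every element of $S$ at another position has its site in $A_t$.
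\end{proof}

\section{Streaming}\label{sec:streaming}

We now hide one set $B_t$ among elements with distinct labels.

\begin{lemma}\label{lem:stream}
Consider an $R$-rigid system with the objective~\eqref{eq:f} and with $k$ sufficiently large. Let $n$ be a multiple of $k^3$ with $k^7\le n\le T/2$. Every random order streaming algorithm with ratio $13/R$ has $Ps=\Omega(n/k^6)$.
\end{lemma}
\begin{proof}
Define a distribution $\mathcal D$ on streams as follows. Choose a uniform label $t^*$, and $n-k$ further distinct labels uniformly. The input consists of $B_{t^*}$ and one element for each further label, with an independent uniform position. Put it in uniformly random order.

By Lemma~\ref{lem:value}, $\OPT=k$, and the output has value at most $12k/R$ unless it contains two elements with label $t^*$. Call this event a \textit{success}. Since $f\le k$, a success has probability at least $1/R$.

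Cut the stream into $k^3$ blocks of length $m=n/k^3$. Let $\mathcal D'$ be $\mathcal D$ conditioned on the elements of $B_{t^*}$ lying in distinct blocks. The condition fails with probability at most $\binom k2/k^3\le1/(2R)$. So under $\mathcal D'$ a success has probability at least $1/(2R)$.

Suppose that $k$ players hold sets as in Lemma~\ref{lem:disj}. Regard the members of $[m]$ as tokens. Each player pads its set to size $m$ from a reserve of $m$ tokens of its own. There are also $k^3-k$ public sets, each with $m$ fresh tokens. The number of possible tokens is $n+m\le T$. Using public coins, the players choose independently and uniformly:
\begin{itemize}[itemsep=0pt]
\item an injection $a\mapsto t(a)$ from tokens to labels;
\item a permutation $\xi_a$ of $[k]$ for each token $a$;
\item an assignment of the $k^3$ sets to the blocks, and an order within each block.
\end{itemize}
A token $a$ of player $j$ becomes the element $(\xi_a(j),t(a))$. A public token $a$ becomes $(\xi_a(1),t(a))$.

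If the players have a common token $a$, it produces exactly $B_{t(a)}$. These $k$ elements are placed uniformly, subject to lying in distinct blocks. All other elements have distinct uniform labels and independent uniform positions. Hence the stream has distribution $\mathcal D'$.

The players simulate the algorithm by handing over its memory, and whoever holds the memory processes the public blocks. This takes at most $kPs$ bits. If some label occurs twice in the output and belongs to a token in $[m]$, the last player announces that token. Each player then says whether it holds the token, and they accept if all do. They never accept disjoint sets, and they accept intersecting sets with probability at least $1/(2R)$. After $3R\le3k$ independent repetitions, the error is at most $e^{-3/2}<1/3$. By Lemma~\ref{lem:disj},
\[
3k\big(kPs+O(k+\log m)\big)=\Omega(m/k).
\]
Since $m\ge k^4$, this gives $Ps=\Omega(m/k^3)=\Omega(n/k^6)$.
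\end{proof}

In the next three proofs, a system with fewer than $p$ maps is padded by repeating one of them.

\thmTight*
\begin{proof}
By Bertrand's postulate, there is a prime $R=\Theta(p)$ for which Proposition~\ref{prop:quad} uses at most $p$ maps. Then $13/R=O(1/p)$ and $T/2\ge k^{\Omega(\log k/\log p)}$. Apply Lemma~\ref{lem:stream}.
\end{proof}

\thmExp*
\begin{proof}
Choose $R=\Theta(p/\log p)$ so that Proposition~\ref{prop:code} uses at most $p$ maps. Then $13/R=O(\log p/p)$ and $T/2\ge2^{k/p^{O(1)}}$. Apply Lemma~\ref{lem:stream}.
\end{proof}

\subsection{Shortlists and the preemption model}

The streams of Lemma~\ref{lem:stream} are easy for an algorithm that remembers the past, since it can accept every element whose label has appeared before. To defeat such an algorithm, we let many labels repeat.

\thmShort*
\begin{proof}
Let $R=\lfloor p^{1/22}\rfloor$. Take the system of Proposition~\ref{prop:many} with the objective~\eqref{eq:f}. Give each element a dummy twin, which has the same values under $h_1,\ldots,h_p$ and is ignored by $f$.

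Fix $R^k$ labels. For each pair $(i,t)$ with one of these labels, the input independently contains the real element with probability $1/R$, and its dummy twin otherwise. So $n=kR^k$. With probability $1-(1-R^{-k})^{R^k}\ge1/2$, some $B_t$ is present in full. Hence $\Ex[\OPT]\ge k/2$.

Generate the order by giving the pairs independent uniform times in $[0,1]$, and divide $[0,1]$ into $G=R^{3R}$ equal intervals. We exclude two events.

The first is that some interval contains at least $k/R$ pairs with the same label. Its probability is at most $R^k\cdot G\cdot2^kG^{-k/R}=o(1)$.

The second is that, at the end of some interval, the shortlist contains an element with a label $t$, and at least $8k/R$ real elements with label $t$ arrive afterwards. Condition on all the times and on the execution up to the end of a given interval. The later pairs are still real independently with probability $1/R$. By Lemma~\ref{lem:chernoff}, each label on the shortlist causes the event with probability at most $(e/8)^{8k/R}\le e^{-8k/R}$. So the second event has probability at most $G\cdot2^{k/p}e^{-8k/R}=o(1)$.

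Suppose that neither event occurs. For a label $t$ in the output, consider the interval in which the first output element with that label arrives. A dropped element cannot return, so this element is on the shortlist at the end of the interval. The output therefore has at most $k/R+8k/R$ real elements with label $t$. By Lemma~\ref{lem:value} with $\Lambda=1$, its value is at most $20k/R$.

Thus the expected value of the algorithm is at most $20k/R+o(k)$, and its ratio is at most $40/R+o(1)=O(p^{-1/22})$.
\end{proof}

\end{document}
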